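\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vp}{\varphi}
\newcommand{\tvp}{\tilde\varphi}
\newcommand{\dt}{\partial_t}
\newcommand{\dtt}{\partial_{tt}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ea}{\varepsilon_\alpha}
\newcommand{\sa}{\sqrt\alpha}
\newcommand{\hQ}{\widehat\varphi_Q}
\newcommand{\hO}{\widehat\varphi_\Omega}
\newcommand{\step}[1]{\par\smallskip\noindent\textsc{#1.}\ }
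\allowdisplaybreaks

\begin{document}

\title{Vanishing hyperbolic relaxation in the optimal control of a phase field tumor growth model: variable proliferation, drug controls, and resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the optimal control of a viscous Cahn--Hilliard tumor growth model as the coefficient $\alpha$ of the inertial term of the chemical potential tends to zero. Colli, Rocca and Sprekels analyzed this limit for a constant proliferation function $P$ and a fixed, regular drug dose. Here the dose is a second control. It ranges over a bounded, closed, convex set with modulus of continuity $\omega$ in time, measured in $L^1(0,T;H^1(\Omega)^*)$. We assume that $\inf P>0$, or that the potential is regular and satisfies a growth condition. If $P$ is constant and $\omega(0+)=0$, or if $P$ is variable and $\omega(\delta)=o(\delta^{1/2})$, then the phase field, the nutrient and the optimal value converge at the rate $\omega(\sqrt\alpha)$, and optimal controls converge strongly along subsequences. The rate for the states is sharp for H\"older and Lipschitz moduli. The adjoint states and the optimality conditions converge in the first case. They also converge in the second case if $\omega(\delta)=O(\delta)$ and the cost has no terminal term. A terminal term causes two obstructions. For constant $P$ and box constraints alone, the optimal values do not converge to the unrelaxed one, under explicit nondegeneracy conditions. For variable $P$, the adjoint states may fail to converge to the unrelaxed ones even for a constant control.
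\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded and connected open set with smooth boundary, let $T>0$, and put $Q_t:=\Omega\times(0,t)$ and $Q:=Q_T$. For $\alpha\in[0,1]$ we are concerned with the following problem.

\medskip\noindent
{\bf (CP$_\alpha$)}\quad Minimize
\begin{equation}
\mathcal J(\vp,v):=\frac{b_1}2\int_Q|\vp-\hQ|^2+\frac{b_2}2\int_\Omega|\vp(T)-\hO|^2+\frac{b_3}2\int_Q|v|^2+\cG(v)
\end{equation}
over the controls $v=(z,u)\in\cA:=\cZ\times\cU$, subject to the state system
\begin{align}
&\alpha\dtt\mu+\dt\vp-\Delta\mu=P(\vp)(\sigma+\chi(1-\vp)-\mu)-h(\vp)z&&\text{in }Q,\label{s1}\\
&\tau\dt\vp-\Delta\vp+F'(\vp)=\mu+\chi\sigma&&\text{in }Q,\label{s2}\\
&\dt\sigma-\Delta\sigma=-\chi\Delta\vp-P(\vp)(\sigma+\chi(1-\vp)-\mu)+u&&\text{in }Q,\label{s3}\\
&\partial_{\bf n}\mu=\partial_{\bf n}\vp=\partial_{\bf n}\sigma=0&&\text{on }\partial\Omega\times(0,T),\\
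&\mu(0)=\mu^0,\quad\dt\mu(0)=\mu^1,\quad\vp(0)=\vp^0,\quad\sigma(0)=\sigma^0&&\text{in }\Omega.
\end{align}
For $\alpha=0$ no initial conditions are imposed on $\mu$. The sets $\cZ,\cU$ are convex, closed in $L^2(Q)$ and bounded in $L^\infty(Q)$. The functional $\cG$ is convex and may be, for instance, a multiple of the $L^1$ norm.

The system is a relaxed form of the tumor model of \cite{HZO}. Its unknowns are the phase field $\vp$, the chemical potential $\mu$ and the nutrient $\sigma$. The constants $\tau$ and $\chi$ measure viscosity and chemotaxis, and $P$ is the proliferation function. The control $z$ is the dose of a cytotoxic drug, localized by $h$, while $u$ is a supply term. The model cases for the potential are
\[
F_{\rm reg}(s)=\tfrac14(1-s^2)^2,\qquad F_{\log}(s)=(1+s)\ln(1+s)+(1-s)\ln(1-s)-k_1s^2\quad(k_1>1).
\]

Let us describe what is known. The inertial term $\alpha\dtt\mu$ was studied for the viscous Cahn--Hilliard equation by Colli and Sprekels \cite{CS,CSc}. For the tumor model, Colli, Rocca and Sprekels proved well-posedness in \cite{CRS1}. For constant $P$, that paper also contains the convergence of the states as $\alpha\searrow0$ and an error estimate. The control problem with fixed $\alpha>0$ is treated in \cite{CRS2}; for singular potentials, the separation of $\vp$ from the singularities is obtained there for $z\in L^2(0,T;H^1(\Omega))$. The work closest to ours is \cite{CRS3}. It proves the convergence of states, optimal controls, adjoint states and optimality conditions, without rates, under the hypothesis
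\begin{equation}\label{old}
P\equiv P_0>0,\qquad\cZ=\{z\},\qquad z\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))\cap L^\infty(Q).
\end{equation}

We weaken all three parts of \eqref{old} and make the convergence quantitative. Extend the elements of $\cZ$ by zero for $t>T$, and set
\begin{equation}
\omega(\delta):=\delta+\sup_{z\in\cZ}\ \sup_{0<s\le\delta}\int_0^T\|z(t+s)-z(t)\|_{H^1(\Omega)^*}\,dt,\qquad\ea:=\omega(\sa).
\end{equation}
We distinguish three situations:
\begin{itemize}
\item[{\bf(C1)}] $P$ is constant and $\omega(\delta)\to0$ as $\delta\searrow0$;
\item[{\bf(C2)}] $P$ may be variable, and $\omega(\delta)=o(\delta^{1/2})$;
\item[{\bf(C3)}] $P$ may be variable, and $\omega(\delta)=O(\delta)$.
\end{itemize}
None of them requires spatial regularity of $z$. For constant $P$, every fixed $z\in L^\infty(Q)$ satisfies (C1). Condition (C3) is a special case of (C2) and gives $\ea\le C\sa$. It covers doses of uniformly bounded variation in time, such as schedules with a bounded number of switchings. Hypothesis \eqref{old} implies all three conditions.

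Our standing assumptions (A1)--(A6) are listed below. They admit $F_{\log}$ if $\inf P>0$, and $F_{\rm reg}$ even if $P$ vanishes somewhere. Under them we prove the following for small $\alpha$.
\begin{enumerate}
\item Under (C1) or (C2), the phase field is separated uniformly in $\alpha$ and in the control. The errors in $\vp$, in $\sigma$ and in the optimal value are $O(\ea)$. Optimal controls of (CP$_\alpha$) converge strongly along subsequences, without any adaptation of the cost (Theorems \ref{T:state} and \ref{T:control}).
\item Under (C1), or under (C3) with $b_2=0$, the adjoint states and the variational inequalities converge (Theorems \ref{T:adj} and \ref{T:vi}). For constant $P$ and fixed $z$, the minimizers of the adapted problems converge at the rate $\ea$, which is $\sa$ in the setting \eqref{old}.
\item The condition on $\omega$ in (C1) cannot be omitted (Theorem \ref{T:gap}). Let $P$ be constant, $\cZ$ a box and $\cG$ independent of $z$. Suppose that an optimal control of (CP$_0$) has a nonzero terminal cost, and that its dose is not bang-bang on the set where the drug acts. Then the optimal values of (CP$_\alpha$) stay below that of (CP$_0$) by a fixed amount.
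\item The rate for the states is sharp for $\omega(\delta)\sim\delta^\gamma$, $0<\gamma\le1$. For variable $P$, the condition $b_2=0$ cannot be omitted from the convergence of the adjoint states (Proposition \ref{P:ex}).
\end{enumerate}
We do not know whether the exponent $1/2$ in (C2) is optimal.

The difficulty is that $\mu$ carries oscillations with frequencies of order $\alpha^{-1/2}$, which do not die out as $\alpha\searrow0$ and with which a rough dose can resonate. We therefore estimate the time primitive of $\mu$, with the test used for uniqueness in \cite{CRS1}. To handle variable $P$, we use \eqref{s2} to write $P(\vp)\mu$ as the time derivative of a monotone function of $\vp$ plus terms that do not contain $\mu$.

Several other tools are borrowed. Our treatment of the case $\alpha=0$ as a nonlocal second-order problem is in the spirit of \cite{MZ}. The adapted cost goes back to \cite{Barbu}. The test functions for the adjoint system are those of \cite{CRS3}. Filtering out fast oscillations is a standard device in singular limits \cite{Sch}. In finite dimensions, it is well known that rapidly oscillating controls can outperform the reduced problem \cite{Gai,AG}.

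Section \ref{STATE} deals with the states and Section \ref{OPT} with the optimal controls. The adjoint states and the optimality conditions follow in Sections \ref{ADJ} and \ref{VI}. Section \ref{SHARP} contains the negative results. The letter $C$ stands for constants that depend neither on $\alpha$ nor on the controls, and $C_\alpha$ may also depend on $\alpha$. We use the inequalities of H\"older and Young and the embedding $H^1(\Omega)\subset L^6(\Omega)$ without mention.

\section{General setting and error estimates for the states}\label{STATE}

Put $H:=L^2(\Omega)$, $V:=H^1(\Omega)$ and $W:=\{a\in H^2(\Omega):\partial_{\bf n}a=0\}$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H$, $\|\cdot\|_p$ and $\|\cdot\|_*$ for the norms of $L^p(\Omega)$ and $V^*$, and $\langle\cdot,\cdot\rangle$ for the duality between $V^*$ and $V$. The symbol $\Delta$ also denotes the Neumann Laplacian from $V$ to $V^*$. We shorten $L^p(0,T;X)$ to $L^p(X)$, and likewise for Sobolev spaces. We set $(1*f)(t):=\int_0^tf$ and
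\[
\cE:=C^0([0,T];H)\cap L^2(V),\qquad M:=L^\infty(\Omega)\cap W^{1,3}(\Omega),\quad\|a\|_M:=\|a\|_\infty+\|\nabla a\|_3 .
\]
The embedding $W\subset M$ is compact. Agmon's inequality, the product rule and duality give
\begin{equation}\label{mult}
\|a\|_M\le C\|a\|_V^{1/2}\|a\|_W^{1/2},\quad\|ab\|_V\le C\|a\|_M\|b\|_V,\quad\|ab\|_*\le C\|a\|_M\|b\|_* .
\end{equation}
By the first inequality and the spectral theorem, $E(s):=e^{s\Delta/\tau}$ satisfies, for $0<s\le T$,
\begin{equation}\label{heat}
\|E(s)a\|_M\le Cs^{-3/4}\|a\|,\qquad\|E(s)a\|_M+s\|\Delta E(s)a\|_M\le Cs^{-1/4}\|a\|_V .
\end{equation}
The same holds for $e^{s\Delta}$. The following assumptions are in force throughout.
\begin{itemize}
\item[{\bf(A1)}] $\tau,\chi>0$ and $F=F_1+F_2$. Here $F_2\in C^3(\R)$ has a bounded second derivative, and $F_1:\R\to[0,\infty]$ is convex and lower semicontinuous with $F_1(0)=0$. For some $-\infty\le r_-<0<r_+\le\infty$ we have $F_1\in C^3(r_-,r_+)$ and $F_1'(s)\to\pm\infty$ as $s\to r_\pm$.
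\item[{\bf(A2)}] $P,h\in C^2(\R)$ are nonnegative, and bounded together with two derivatives.
\item[{\bf(A3)}] Either $P_*:=\inf P>0$, or $(r_-,r_+)=\R$ and $|F_1'|\le C(1+F_1)$.
\item[{\bf(A4)}] $\mu^0\in V$, $\mu^1\in H$, $\sigma^0\in V\cap L^\infty(\Omega)$, and $\vp^0\in W$ with $r_-<\vp^0<r_+$ in $\overline\Omega$.
\item[{\bf(A5)}] $\cZ$ and $\cU$ are nonempty, convex and closed in $L^2(Q)$. For some $R>0$, the set $\cA$ is contained in $\cB:=\{(z,u):|z|,|u|\le R\text{ a.e. in }Q\}$.
\end{itemize}
For $\alpha>0$ we rely on \cite[Thm.~2.2]{CRS1}, in the form stated in \cite[Thm.~2.2]{CRS2}.

\begin{theorem}[Colli, Rocca, Sprekels]\label{T:known}
Let $\alpha\in(0,1]$. For every $v\in\cB$ the state system, with \eqref{s1} understood in $V^*$, has a unique solution $\cS_\alpha(v)=(\mu,\vp,\sigma)$ such that $r_-<\vp<r_+$ a.e. in $Q$ and
\begin{gather*}
\mu\in H^2(V^*)\cap W^{1,\infty}(H)\cap L^\infty(V),\qquad\vp\in W^{1,\infty}(H)\cap H^1(V)\cap L^\infty(W),\\
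\sigma\in H^1(H)\cap L^2(W),\qquad F_1'(\vp)\in L^\infty(H).
\end{gather*}
The corresponding norms are bounded by $C_\alpha$. If $v'\in\cB$ has the state $(\mu',\vp',\sigma')$, then
\begin{equation}\label{lip}
\|\mu'-\mu\|_{L^2(Q)}+\|\vp'-\vp\|_\cE+\|\sigma'-\sigma\|_\cE\le C_\alpha\|v'-v\|_{L^2(Q)} .
\end{equation}
\end{theorem}

We need a counterpart for $\alpha=0$ that allows for variable $P$ and merely bounded $z$.

\begin{proposition}\label{P:lim}
Let $\alpha=0$ and $v\in\cB$. The state system has exactly one solution $\cS_0(v)=(\mu,\vp,\sigma)$ for which $\vp$ takes values in a compact subset of $(r_-,r_+)$ and the norms in \eqref{b0} are finite. There are $K_1>0$ and a compact interval $I_0\subset(r_-,r_+)$, both independent of $v$, such that $\vp(\overline Q)\subset I_0$ and
\begin{equation}\label{b0}
\|\mu\|_{L^\infty(W)}+\|\vp\|_{W^{1,\infty}(H)\cap H^1(V)\cap L^\infty(W)}+\|\sigma\|_{H^1(H)\cap L^2(W)\cap L^\infty(Q)}\le K_1 .
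\end{equation}
Estimate \eqref{lip} holds also for $\alpha=0$. If $z\in H^1(H)$, then $\mu\in H^1(V)$ and
\begin{equation}\label{mut}
\|\dt\mu\|_{L^1(V)}\le C\big(1+\|\dt z\|_{L^1(V^*)}\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $A_\vp:=-\Delta+P(\vp)+1/\tau$. Given \eqref{s2}, equation \eqref{s1} is equivalent to
\begin{equation}\label{m}
\mu=\vp/\tau+m,\qquad A_\vp m=F_1'(\vp)/\tau+B(\vp,\sigma)-h(\vp)z,
\end{equation}
where $B:=(F_2'(\vp)-\chi\sigma)/\tau+P(\vp)(\sigma+\chi(1-\vp))-(P(\vp)+1/\tau)\vp/\tau$. The function $B$ is $C^1$ and grows at most linearly. By the maximum principle,
\begin{equation}\label{mp}
\|A_\vp^{-1}f\|_\infty\le(P_*+1/\tau)^{-1}\|f\|_\infty .
\end{equation}
Let $a$ solve $\tau\dt a-\Delta a=f$ with $a(0)=0$. By \eqref{heat} and maximal regularity in Hilbert spaces \cite{dS},
\begin{equation}\label{mr}
\|a\|_{L^\infty(Q_t)}+\|\Delta a\|_{L^8(0,t;H)}\le C\|f\|_{L^8(0,t;H)}\qquad(0<t\le T),
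\end{equation}
and the same holds with $1$ in place of $\tau$.

\step{Local existence}
Consider the pairs $(\vp,\sigma)$ in a closed ball of $L^\infty(Q_{t_0})^2$ around $(E(t)\vp^0,e^{t\Delta}\sigma^0)$. Take the radius so small that $\vp$ stays in a compact subset of $(r_-,r_+)$. Define $\mu$ by \eqref{m}. By \eqref{mp} and the resolvent identity, $\mu$ is bounded and depends Lipschitz continuously on $(\vp,\sigma)$ in $L^\infty$. Now solve, in this order and with the given initial data,
\[
\tau\dt\vp^\sharp-\Delta\vp^\sharp=\mu+\chi\sigma-F'(\vp),\qquad\dt\sigma^\sharp-\Delta\sigma^\sharp=-\chi\Delta\vp^\sharp-P(\vp)(\sigma+\chi(1-\vp)-\mu)+u .
\]
Estimate \eqref{mr} provides a factor $t_0^{1/8}$. Hence $(\vp,\sigma)\mapsto(\vp^\sharp,\sigma^\sharp)$ is a contraction of the ball for small $t_0$. This time depends on the initial data only through $\|\vp^0\|_W$, $\|\sigma^0\|_\infty$ and a compact interval containing the range of $\vp^0$.

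\step{Global bounds}
Put $n(t):=\|\vp\|_{L^\infty(Q_t)}+\|\sigma\|_{L^\infty(Q_t)}$ and $x(t):=\|F_1'(\vp)\|_{L^\infty(Q_t)}$. We claim that
\begin{equation}\label{xn}
x(t)+\|\mu\|_{L^\infty(Q_t)}\le C(1+n(t)).
\end{equation}
From \eqref{m} and \eqref{mp} we have $\|\mu\|_{L^\infty(Q_t)}\le(1+\tau P_*)^{-1}x(t)+C(1+n(t))$. So it suffices to bound $x$.

Let $P_*>0$. Let $L$ be the larger of $\|F_1'(\vp^0)\|_\infty$ and $\|\mu+\chi\sigma-F_2'(\vp)\|_{L^\infty(Q_t)}$, and let $s$ be the largest solution of $F_1'(s)=L$. Testing \eqref{s2} by $(\vp-s)^+$ gives $\vp\le s$ in $Q_t$. Together with the analogous lower bound, this shows $x(t)\le L$. Thus $x\le(1+\tau P_*)^{-1}x+C(1+n)$, and \eqref{xn} follows.

In the second case of (A3), put $\varsigma:=\sigma+\chi(1-\vp)$ and test \eqref{s1}--\eqref{s3} by $\mu$, $\dt\vp$ and $\varsigma$. This gives
\begin{multline*}
\frac d{dt}\int_\Omega\Big(\tfrac12|\nabla\vp|^2+\tfrac12\vp^2+F_1(\vp)+\tfrac12\varsigma^2\Big)+\tau\|\dt\vp\|^2+\|\nabla\mu\|^2+\|\nabla\varsigma\|^2\\
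\le\big(\vp-\chi^2(1-\vp)-F_2'(\vp),\dt\vp\big)-(h(\vp)z,\mu)+(u,\varsigma).
\end{multline*}
By \eqref{s2} and (A3), $|\int_\Omega\mu|\le C(1+\|\dt\vp\|+\|\vp\|+\|\varsigma\|+\int_\Omega F_1(\vp))$. The inequalities of Poincar\'e and Gronwall now bound $\vp$ in $H^1(H)\cap L^\infty(V)$ and $\mu,\sigma$ in $L^2(V)$. Next, we use elliptic regularity in \eqref{s1}, test \eqref{s2} by $-\Delta\vp$, and use parabolic regularity in \eqref{s3}. This bounds $\mu,\vp,\sigma$ in $L^2(W)\subset L^2(L^\infty(\Omega))$. Since $sF_1'(s)\ge0$, comparison in \eqref{s2} yields
\[
\|\vp(t)\|_\infty\le\|\vp^0\|_\infty+\frac1\tau\int_0^t\|\mu+\chi\sigma-F_2'(\vp)\|_\infty\le C .
\]
Hence $x\le C$, and \eqref{xn} holds again.

From \eqref{xn} and \eqref{mr}, applied first to \eqref{s2} and then to \eqref{s3}, we obtain $n(t)^8\le C+C\int_0^tn^8$. So $n$ and $x$ are bounded, which yields $I_0$. Linear regularity theory then bounds $\vp,\sigma$ in $H^1(H)\cap L^\infty(V)\cap L^2(W)$ and $m$ in $L^\infty(W)$. Consequently $\mu+\chi\sigma-F'(\vp)$ is bounded in $L^\infty(V)$. Parabolic regularity in $V$ and the estimate $\|E(s)a\|_W\le Cs^{-1/2}\|a\|_V$ give the rest of \eqref{b0}. These bounds allow us to continue the solution up to $T$.

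\step{Stability and time regularity}
Let $(y,\psi,\zeta)$ be the difference of two solutions. Test the differences of \eqref{s1}--\eqref{s3} by $y$, $\dt\psi$ and $\zeta$, and add. The terms $(\dt\psi,y)$ cancel, and the term containing $Py^2$ has the good sign. We are left with
\begin{multline*}
\tfrac12\tfrac d{dt}\big(\|\psi\|_V^2+\|\zeta\|^2\big)+\|\nabla y\|^2+\tau\|\dt\psi\|^2+\|\nabla\zeta\|^2\\
\le C\big(\|\psi\|_V+\|\zeta\|+\|v'-v\|\big)\big(\|y\|+\|\dt\psi\|+\|\zeta\|_V\big).
\end{multline*}
Moreover, $|\int_\Omega y|\le C(\|\dt\psi\|+\|\psi\|+\|\zeta\|)$ by \eqref{s2}. Gronwall's lemma gives \eqref{lip} and uniqueness. Finally, difference quotients in \eqref{m} and \eqref{mult} show that $\|\dt m\|_V\le C(\|\dt\vp\|+\|\dt\sigma\|+\|\dt z\|_*)$. This implies \eqref{mut}.
\end{proof}

The next lemma is the basic estimate of the paper. It compares a relaxed state with an unrelaxed state whose dose is regular in time, and it needs no condition on $\omega$.

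\begin{lemma}\label{L:rel}
There are $\rho_0\in(0,1]$, $C>0$ and a compact interval $I$ with $I_0\subset I\subset(r_-,r_+)$ that have the following property. Let $\alpha\in[0,1]$ and $(z,u),(\tilde z,u)\in\cB$ with $\tilde z\in H^1(H)$. Put $(\mu,\vp,\sigma):=\cS_\alpha(z,u)$, $(\tilde\mu,\tvp,\tilde\sigma):=\cS_0(\tilde z,u)$, and
\[
\eta:=\sa\big(1+\|\dt\tilde z\|_{L^1(V^*)}\big)+\|z-\tilde z\|_{L^1(V^*)} .
\]
Let $\rho:=\eta^{1/2}$ if $P$ is constant or $\alpha=0$, and $\rho:=\alpha^{-1/4}\eta$ otherwise. If $\rho\le\rho_0$, then $\vp(\overline Q)\subset I$, $\|\vp-\tvp\|_{L^\infty(M)}\le C\rho$, and
\begin{equation}\label{rel}
\sa\,\|\mu-\tilde\mu\|_{L^\infty(H)}+\|1*(\mu-\tilde\mu)\|_{L^\infty(V)}+\|\vp-\tvp\|_\cE+\|\sigma-\tilde\sigma\|_\cE\le C\eta .
\end{equation}
\end{lemma}

\begin{proof}
Note that $\sa\le\eta\le\rho\le1$. Put $y:=\mu-\tilde\mu$, $w:=1*y$, $\psi:=\vp-\tvp$ and $\zeta:=\sigma-\tilde\sigma$. Choose $d_0\in(0,1]$ such that $I:=I_0+[-d_0,d_0]\subset(r_-,r_+)$. We have $\psi\in C^0([0,T];M)$ and $\psi(0)=0$. So there is a largest $t_*\in(0,T]$ with $\|\psi\|_M\le d_0$ on $[0,t_*]$. We work on this interval, with constants independent of $t_*$.

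\step{The error system}
Define $\Lambda(s):=\tau\int_0^sP$ and
\[
D:=P(\vp)\big(\Delta\vp-F'(\vp)+(1+\chi)\sigma+\chi(1-\vp)\big).
\]
Eliminating $\mu$ by means of \eqref{s2}, we find
\begin{equation}\label{key}
P(\vp)(\sigma+\chi(1-\vp)-\mu)=-\dt\Lambda(\vp)+D .
\end{equation}
Square brackets will denote the difference between a quantity and its counterpart with tildes. Put
\begin{gather*}
N:=[\Lambda(\vp)],\qquad\theta:=\zeta-N,\qquad g:=\chi\zeta-[F'(\vp)],\\
f:=[D]-[h(\vp)z],\qquad G:=\alpha\mu^1+1*f .
\end{gather*}
We subtract the two systems and integrate the first equation in time. The result is
\begin{align}
&\alpha\dt y-\Delta w+\psi+N=G-\alpha\dt\tilde\mu,\label{e1}\\
&\tau\dt\psi-\Delta\psi=y+g,\label{e2}\\
&\dt\theta-\Delta\theta=\Delta N-\chi\Delta\psi-[D],\label{e3}
\end{align}
with $w(0)=\psi(0)=\theta(0)=0$ and $\|y(0)\|_V\le C$. Clearly $|N|\le C|\psi|$ and $|g|\le C(|\psi|+|\theta|)$. Also
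\[
\nabla N=\tau P(\vp)\nabla\psi+\tau[P(\vp)]\nabla\tvp,\qquad[P(\vp)\Delta\vp]=P(\vp)\Delta\psi+[P(\vp)]\Delta\tvp .
\]
Since $\|\vp\|_M\le C$, it follows from \eqref{mult} and \eqref{b0} that
\begin{equation}\label{fD}
\|N\|_V\le C\|\psi\|_V,\quad\|[D]\|_*\le C(\|\psi\|_V+\|\theta\|),\quad\|f\|_*\le C(\|\psi\|_V+\|\theta\|+\|z-\tilde z\|_*).
\end{equation}

\step{First estimate}
Set
\[
X(t):=\sup_{[0,t]}\big(\alpha\|y\|^2+\|w\|_V^2+\|\psi\|^2\big)+\int_0^t\|\psi\|_V^2 .
\]
Testing \eqref{e3} by $\theta$ and using Gronwall's lemma, we get
\begin{equation}\label{theta}
\|\theta(t)\|^2+\int_0^t\|\theta\|_V^2\le CX(t).
\end{equation}
Since $\Lambda$ is nondecreasing, $\Psi:=\int_0^\psi(\Lambda(\tvp+s)-\Lambda(\tvp))\,ds$ is nonnegative. It satisfies $\dt\Psi=N\dt\psi+(N-\Lambda'(\tvp)\psi)\dt\tvp$. We test \eqref{e1} by $y=\dt w$, and in the term $(\psi+N,y)$ we express $y$ through \eqref{e2}. This gives
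\begin{align*}
&\frac\alpha2\|y(t)\|^2+\frac12\|\nabla w(t)\|^2+\frac\tau2\|\psi(t)\|^2+\tau\int_\Omega\Psi(t)+\int_{Q_t}(1+\tau P(\vp))|\nabla\psi|^2\\
&\quad=\frac\alpha2\|y(0)\|^2-\alpha\int_0^t(\dt\tilde\mu,y)+\langle G(t),w(t)\rangle-\int_0^t\langle f,w\rangle+\int_{Q_t}(\psi+N)g\\
&\qquad-\tau\int_{Q_t}[P(\vp)]\nabla\tvp\cdot\nabla\psi+\tau\int_{Q_t}(N-\Lambda'(\tvp)\psi)\dt\tvp .
\end{align*}
Because $|N-\Lambda'(\tvp)\psi|\le C\psi^2$ and $V\subset L^4(\Omega)$ is compact, the last line is at most
\[
C\int_0^t\big(\|\psi\|_4\|\nabla\tvp\|_4\|\nabla\psi\|+\|\psi\|_4^2\|\dt\tvp\|\big)\le\frac12\int_{Q_t}|\nabla\psi|^2+C\int_0^tX .
\]
By \eqref{mut}, \eqref{fD} and \eqref{theta}, the middle line is at most
\[
C\alpha+CX(t)^{1/2}\Big(\eta+\int_0^t\big(\|\psi\|_V+X^{1/2}\big)\Big)+C\int_0^tX .
\]
The mean of $w$ is controlled by \eqref{e2}, since $\int_\Omega w(t)=\tau\int_\Omega\psi(t)-\int_{Q_t}g$. Taking the supremum in time, we arrive at
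\[
X(t)\le C\eta^2+C\int_0^tX+C\Big(\int_0^t\|\psi\|_V\Big)^2 .
\]
Split the last integral at $(t-\delta)^+$ and use that $X$ is nondecreasing. For every $\delta>0$ this yields
\begin{equation}\label{split}
\Big(\int_0^t\|\psi\|_V\Big)^2\le2\delta X(t)+\frac{2T}\delta\int_0^tX .
\end{equation}
For small $\delta$, Gronwall's lemma gives $X\le C\eta^2$. With \eqref{theta}, this proves \eqref{rel} on $[0,t_*]$. In particular, $\|g\|\le C\eta$.

\step{Second estimate}
We show that
\begin{equation}\label{wW}
\|w\|_W\le C\quad\text{on }[0,t_*],\qquad\text{if $P$ is constant or $\alpha=0$.}
\end{equation}
For $\alpha=0$ this follows from \eqref{b0}. Let $\alpha>0$ and $P\equiv P_0$. Then $\psi+N=\beta\psi$ with $\beta:=1+\tau P_0$, and $\|f\|\le C(1+\|\Delta\psi\|)$. Comparison in \eqref{e1} shows that $w\in L^\infty(0,t_*;W)$. We test \eqref{e1} by $-\Delta y$; this is justified by projecting onto finitely many eigenfunctions of $\Delta$ and passing to the limit. Using \eqref{e2} once more, we obtain
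\begin{multline*}
\frac\alpha2\|\nabla y(t)\|^2+\frac12\|\Delta w(t)\|^2+\frac{\beta\tau}2\|\nabla\psi(t)\|^2+\beta\int_{Q_t}|\Delta\psi|^2\\
=\frac\alpha2\|\nabla y(0)\|^2-\alpha\int_{Q_t}\nabla\dt\tilde\mu\cdot\nabla y-(G(t),\Delta w(t))+\int_{Q_t}f\Delta w-\beta\int_{Q_t}g\Delta\psi .
\end{multline*}
Let $Y(t):=\sup_{[0,t]}(\alpha\|\nabla y\|^2+\|\Delta w\|^2)+\int_0^t\|\Delta\psi\|^2$. By \eqref{mut} and $\eta\le1$, we have $Y(t)\le C+C(\int_0^t\|\Delta\psi\|)^2$. Arguing as in \eqref{split}, we conclude that $Y\le C$. This proves \eqref{wW}.

\step{Third estimate}
By \eqref{e2}, $\tau\psi(t)=\int_0^tE(s)(y+g)(t-s)\,ds$. In view of \eqref{heat}, the contribution of $g$ is at most $C\eta$ in $M$. For $0<d<t$, an integration by parts gives
\begin{equation}\label{parts}
\int_d^tE(s)y(t-s)\,ds=E(d)w(t-d)+\frac1\tau\int_d^t\Delta E(s)w(t-s)\,ds .
\end{equation}
Let $\alpha>0$. The integral over $s<\min\{\alpha,t\}$ is bounded in $M$ by $C\alpha^{1/4}\sup\|y\|$. The remaining part is bounded by $C\alpha^{-1/4}\sup\|w\|_V$, by \eqref{parts} with $d=\alpha$ and \eqref{heat}. Hence $\|\psi(t)\|_M\le C\alpha^{-1/4}\eta$.

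If $P$ is constant or $\alpha=0$, we let $d\searrow0$ in \eqref{parts} instead. Then \eqref{mult}, \eqref{heat} and \eqref{wW} give
\[
\|\psi(t)\|_M\le C\eta^{1/2}+C\int_0^\infty\min\{s^{-3/4},\eta s^{-5/4}\}\,ds\le C\eta^{1/2}.
\]
In all cases $\|\psi\|_M\le C\rho$ on $[0,t_*]$. Choosing $\rho_0$ with $C\rho_0<d_0$ forces $t_*=T$.
\end{proof}

\begin{theorem}\label{T:state}
Suppose that {\rm(A1)--(A5)} hold, together with {\rm(C1)} or {\rm(C2)}. Then there are $\alpha_0\in(0,1]$ and $K_2>0$ such that, for all $\alpha\in(0,\alpha_0]$ and $v\in\cA$, the states $(\mu_\alpha,\vp_\alpha,\sigma_\alpha)=\cS_\alpha(v)$ and $(\mu_0,\vp_0,\sigma_0)=\cS_0(v)$ satisfy $\vp_\alpha(\overline Q)\subset I$ and
\begin{gather}
\|\vp_\alpha-\vp_0\|_\cE+\|\sigma_\alpha-\sigma_0\|_\cE+\|1*(\mu_\alpha-\mu_0)\|_{L^\infty(V)}\le K_2\,\ea,\label{rate}\\
\|\vp_\alpha-\vp_0\|_{L^\infty(M)}\le\begin{cases}K_2\,\ea^{1/2}&\text{under {\rm(C1)}},\\ K_2\,\alpha^{-1/4}\ea&\text{under {\rm(C2)}}.\end{cases}\label{unif}
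\end{gather}
The right-hand sides tend to zero with $\alpha$. Under {\rm(C3)} we have in addition
\begin{equation}\label{c3}
\|\mu_\alpha\|_{L^\infty(H)}+\|\dt\vp_\alpha\|_{L^2(Q)}\le K_2 .
\end{equation}
\end{theorem}

\begin{proof}
For $z\in\cZ$ put $\tilde z(t):=\alpha^{-1/2}\int_0^{\sa}z(t+s)\,ds$. Then $|\tilde z|\le R$, $\tilde z\in H^1(H)$, and
\begin{equation}\label{stek}
\|z-\tilde z\|_{L^1(V^*)}\le\ea,\qquad\sa\big(1+\|\dt\tilde z\|_{L^1(V^*)}\big)\le\ea .
\end{equation}
We use Lemma \ref{L:rel} to compare both $\cS_\alpha(z,u)$ and $\cS_0(z,u)$ with $\cS_0(\tilde z,u)$. In both cases $\eta\le2\ea$. Note that $\ea^{1/2}\le\alpha^{-1/4}\ea$, because $\ea\ge\sa$. Hence, under (C1) or (C2), $\rho\to0$ uniformly in $v$. The lemma thus applies for small $\alpha$, and the triangle inequality gives \eqref{rate} and \eqref{unif}.

Under (C3) we have $\eta\le C\sa$, so \eqref{rel} and \eqref{b0} bound $\mu_\alpha$ in $L^\infty(H)$. Parabolic regularity in \eqref{s2} then bounds $\dt\vp_\alpha$ in $L^2(Q)$.
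\end{proof}

\section{Existence and convergence of optimal controls}\label{OPT}

From now on we also assume:
\begin{itemize}
\item[{\bf(A6)}] $b_1,b_2\ge0$, $b_3>0$, $\hQ\in L^2(Q)$, $\hO\in H$, and $\cG:L^2(Q)^2\to[0,\infty)$ is convex and continuous.
\end{itemize}
Let $j_\alpha(v):=\mathcal J(\vp_\alpha,v)$ be the reduced cost. Given an optimal control $v^*$ of (CP$_0$), the adapted problem {\bf(ACP$_\alpha$)} consists in minimizing $j_\alpha(v)+\frac12\|v-v^*\|^2_{L^2(Q)}$ over $\cA$.

\begin{proposition}\label{P:exist}
Let $\alpha\in[0,1]$ be fixed. If $v_n\in\cB$ and $v_n\to v$ weakly in $L^2(Q)^2$, then the associated states satisfy $\vp_n\to\vp$ in $C^0([0,T];M)$ and $\sigma_n\to\sigma$ in $\cE$. The problems {\rm(CP$_\alpha$)} and {\rm(ACP$_\alpha$)} have solutions.
\end{proposition}

\begin{proof}
By the bounds of Theorem \ref{T:known} or Proposition \ref{P:lim} and by \cite[Sect.~8, Cor.~4]{Simon}, a subsequence of the states converges weakly in the solution class and strongly in the stated spaces. This suffices to pass to the limit in the equations; the limit of $F_1'(\vp_n)$ is identified by maximal monotonicity. By uniqueness the limit is $\cS_\alpha(v)$, and the whole sequence converges. Hence both functionals are weakly sequentially lower semicontinuous on the weakly compact set $\cA$.
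\end{proof}

\begin{theorem}\label{T:control}
Suppose that {\rm(A1)--(A6)} hold, together with {\rm(C1)} or {\rm(C2)}. There is $K_3>0$ such that the following holds for $\alpha\in(0,\alpha_0]$.
\begin{itemize}
\item[\rm(i)] $|\min_\cA j_\alpha-\min_\cA j_0|\le\sup_\cA|j_\alpha-j_0|\le K_3\,\ea$.
\item[\rm(ii)] Let $\alpha_n\searrow0$, and let $v_n$ be optimal for {\rm(CP$_{\alpha_n}$)}. Then a subsequence of $\{v_n\}$ converges strongly in $L^2(Q)^2$ to an optimal control of {\rm(CP$_0$)}.
\item[\rm(iii)] For every optimal control $v^*$ of {\rm(CP$_0$)}, all solutions $v_\alpha$ of {\rm(ACP$_\alpha$)} satisfy $\|v_\alpha-v^*\|^2_{L^2(Q)}\le4K_3\,\ea$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{rate}. In (ii) we therefore have $j_0(v_n)\to\min j_0$. A subsequence converges weakly to some $\bar v\in\cA$, which minimizes $j_0$ by lower semicontinuity. The tracking terms of $j_0(v_n)$ converge by Proposition \ref{P:exist}, and $\liminf\cG(v_n)\ge\cG(\bar v)$. Since $b_3>0$, it follows that $\limsup\|v_n\|_{L^2(Q)}\le\|\bar v\|_{L^2(Q)}$. So the convergence is strong.

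For (iii), the optimality of $v_\alpha$ and of $v^*$ gives
\begin{equation}\label{adapt}
\tfrac12\|v_\alpha-v^*\|_{L^2(Q)}^2\le j_\alpha(v^*)-j_\alpha(v_\alpha)\le(j_\alpha-j_0)(v^*)-(j_\alpha-j_0)(v_\alpha),
\end{equation}
and we apply (i).
\end{proof}

\section{Convergence of the adjoint states}\label{ADJ}

In this section and the next, we assume (C1) or (C2) and take $\alpha\in[0,\alpha_0]$. Statements that concern only $\alpha=0$ need no condition on $\omega$. For $v\in\cA$ and $(\mu,\vp,\sigma)=\cS_\alpha(v)$, put $\cR:=\sigma+\chi(1-\vp)-\mu$ and $c:=P'(\vp)\cR-\chi P(\vp)$. For a triple $(p,q,r)$ we write $k:=\tau q+p$, $e:=p-r$, and
\begin{align*}
L_1&:=-\Delta p-q+P(\vp)e,\\
L_2&:=-\dt k-\Delta q+\chi\Delta r+F''(\vp)q-ce+h'(\vp)zp,\\
L_3&:=-\dt r-\Delta r-\chi q-P(\vp)e .
\end{align*}
The adjoint system (cf.\ \cite{CRS2,CRS3}), understood in $V^*$, is
\begin{equation}\label{adj}
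\begin{gathered}
\alpha\dtt p+L_1=0,\qquad L_2=b_1(\vp-\hQ),\qquad L_3=0,\\
k(T)=b_2(\vp(T)-\hO),\qquad r(T)=0,\qquad p(T)=\dt p(T)=0\ \text{ if }\alpha>0 .
\end{gathered}
\end{equation}

\begin{lemma}\label{L:adj}
System \eqref{adj} has a unique solution with $p\in H^1(H)$ for which
\begin{equation}\label{badj}
\alpha\|\dtt p\|_{L^\infty(V^*)}+\sa\|\dt p\|_{L^\infty(H)}+\|p\|_{L^\infty(V)}+\|q\|_\cE+\|k\|_{H^1(V^*)}+\|r\|_{H^1(H)\cap L^2(W)}
\end{equation}
is finite. Under {\rm(C1)} or {\rm(C3)}, this quantity is bounded uniformly in $\alpha$ and $v$. For $\alpha=0$, moreover, $p$ is bounded in $L^\infty(W)\cap H^1(V)$ and $r$ in $L^\infty(M)$, uniformly in $v$.
\end{lemma}

\begin{proof}
Let $\alpha=0$. The first equation means that $p=A_\vp^{-1}(k/\tau+P(\vp)r)$, and this formula defines a bounded map from $H\times H$ to $W$. Substituting it and $q=(k-p)/\tau$, we obtain a linear parabolic system for $(k,r)$. Its principal part is triangular, and its other terms are bounded operators on $H\times H$ by \eqref{b0}. It therefore has a unique solution in $(H^1(V^*)\cap L^2(V))^2$; see \cite[Ch.~3]{LM}. The bounds for $r$ follow from parabolic regularity and \eqref{heat}. Those for $p$ follow from its formula and from $A_\vp\dt p=\dt k/\tau+P(\vp)\dt r-P'(\vp)\dt\vp\,e$.

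For $\alpha>0$ we prove a more general estimate, which will be needed below. Let $\pi\in H^1(V)$, and suppose that $(p+\pi,q,r)$ has the regularity stated in the lemma. Assume that
\[
\alpha\dtt(p+\pi)+L_1=0,\quad L_2=f_2,\quad L_3=f_3,\quad p(T)=\dt(p+\pi)(T)=r(T)=0,
\]
where the $L_i$ are evaluated at $(p,q,r)$. We test the equations by $-\dt p$, $q$ and $-\dt r$; the first test is again justified by spectral projections. The terms $(\dt p,q)$ cancel, and we get
\begin{align*}
&\frac12\Big(\alpha\|\dt(p+\pi)\|^2+\|\nabla p\|^2+\tau\|q\|^2+\|\nabla r\|^2+\int_\Omega P(\vp)e^2\Big)(t)+\int_t^T\big(\|\nabla q\|^2+\|\dt r\|^2\big)\\
&\quad=\frac\tau2\|q(T)\|^2-\int_t^T\langle\alpha\dtt(p+\pi),\dt\pi\rangle+\int_t^T\big(\langle f_2,q\rangle-(f_3+\chi q,\dt r)\big)\\
&\qquad+\int_t^T\!\!\int_\Omega\Big(\chi\nabla r\cdot\nabla q-F''(\vp)q^2-h'(\vp)zpq+ceq-\frac12P'(\vp)\dt\vp\,e^2\Big).
\end{align*}
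The integrals over $\Omega$ of the last two terms are bounded by $C\|c\|\|e\|_V\|q\|_V$ and $C\|P'(\vp)\dt\vp\|\|e\|_V^2$. To recover the full $V$ norms on the left, we use $\|r(t)\|^2\le T\int_t^T\|\dt r\|^2$ and test the second equation by $1$. The latter gives
\[
\Big|\int_\Omega p(t)\Big|\le C\big(\|q(t)\|+\|q(T)\|\big)+C\int_t^T\big(\|q\|+\|p\|+\|c\|\|e\|+\|f_2\|_*\big).
\]
Gronwall's lemma now yields
\begin{multline}\label{stab}
\alpha\|\dt(p+\pi)\|^2_{L^\infty(H)}+\|p\|^2_{L^\infty(V)}+\|q\|_\cE^2+\|r\|^2_{H^1(H)\cap L^\infty(V)}\\
\le K\Big(\|q(T)\|^2+\|f_2\|^2_{L^2(V^*)}+\|f_3\|^2_{L^2(Q)}+\sup_t\Big|\int_t^T\langle\alpha\dtt(p+\pi),\dt\pi\rangle\Big|\Big).
\end{multline}
Here $K$ depends on the state only through $I$, $\|c\|_{L^\infty(H)}$ and $\|P'(\vp)\dt\vp\|_{L^1(H)}$. These norms are finite by Theorem \ref{T:known}. They are uniformly bounded under (C1), where $P'=0$, and under (C3), by \eqref{c3}.

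For $\pi=0$, all the tests are admissible in a Galerkin scheme based on the eigenfunctions of $\Delta$. Thus \eqref{stab} gives existence and uniqueness. The remaining terms of \eqref{badj} are estimated by comparison in \eqref{adj}.
\end{proof}

We also need the duality with the linearized equations. Let $y\in L^2(V)$ and $\psi,\zeta\in H^1(H)\cap L^2(W)$ with $\psi(0)=\zeta(0)=0$, and put
\begin{align*}
\ell_1&:=\dt\psi-\Delta y-P(\vp)(\zeta-y)-c\psi+h'(\vp)z\psi,\\
\ell_2&:=\tau\dt\psi-\Delta\psi+F''(\vp)\psi-y-\chi\zeta,\\
\ell_3&:=\dt\zeta-\Delta\zeta+\chi\Delta\psi+P(\vp)(\zeta-y)+c\psi .
\end{align*}
Testing \eqref{adj} by $(y,\psi,\zeta)$ and integrating by parts, we find
\begin{equation}\label{dual}
b_1\int_Q(\vp-\hQ)\psi+b_2(\vp(T)-\hO,\psi(T))=\int_0^T\big(\langle\alpha\dtt p,y\rangle+\langle\ell_1,p\rangle+(\ell_2,q)+(\ell_3,r)\big).
\end{equation}

\begin{theorem}\label{T:adj}
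Suppose that {\rm(A1)--(A6)} hold. Let $\alpha_n\searrow0$, and let $v_n\in\cA$ converge weakly in $L^2(Q)^2$ to $v$. Denote by $(p_n,q_n,r_n)$ and $(p_0,q_0,r_0)$ the adjoint states for $(\alpha_n,v_n)$ and $(0,v)$.
\begin{itemize}
\item[\rm(i)] Under {\rm(C1)}, $p_n\to p_0$ weakly star in $L^\infty(V)$ and $q_n\to q_0$ weakly in $L^2(V)$. Also $k_n\to k_0$ strongly in $L^2(Q)$ and $r_n\to r_0$ strongly in $\cE$. Moreover, the adjoint states belonging to one and the same control in $\cA$ satisfy
\begin{equation}\label{rrate}
\|r_\alpha-r_0\|_{L^2(Q)}\le C\ea .
\end{equation}
\item[\rm(ii)] Under {\rm(C3)} with $b_2=0$, we have $(p_n,q_n,r_n)\to(p_0,q_0,r_0)$ strongly in the space $L^\infty(V)\times\cE\times(H^1(H)\cap L^\infty(V))$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{T:state} and Proposition \ref{P:exist}, the states satisfy $\vp_n\to\vp_0$ in $C^0([0,T];M)$ and $\sigma_n\to\sigma_0$ in $\cE$. The set $\cZ$ is bounded in $L^\infty(H)$ and $\omega(0+)=0$. So it is relatively compact in $L^2(V^*)$ by \cite[Thm.~3]{Simon}, and $z_n\to z$ strongly in $L^2(V^*)$.

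\step{Convergence in {\rm(i)}}
By Lemma \ref{L:adj} and compactness, a subsequence converges in the stated sense, with $k_n$ converging also in $C^0([0,T];V^*)$. The product $h'(\vp_n)z_np_n$ converges in the sense of distributions, since $h'(\vp_n)p_n$ converges weakly in $L^2(V)$. All other coefficients converge uniformly. Hence the limit solves the system for $(k,r)$ considered in the proof of Lemma \ref{L:adj}. Uniqueness identifies it and gives the convergence of the whole sequence.

\step{Proof of \eqref{rrate}}
Let $f\in L^2(Q)$. We solve $\ell_1=\ell_2=0$, $\ell_3=f$ with the coefficients of $\cS_0(v)$. As in \eqref{m}, the first equation is equivalent to
\[
y=\psi/\tau+A^{-1}\big((F''(\vp_0)/\tau+c_1)\psi+c_2\zeta-h'(\vp_0)z\psi\big),
\]
where $A:=-\Delta+P+1/\tau$ and $c_1,c_2$ are constants. So $(\psi,\zeta)$ solves a triangular linear parabolic system. Parabolic regularity and \eqref{heat} give
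\[
\|\psi\|_{H^1(H)\cap L^2(W)\cap L^\infty(M)}+\|\zeta\|_{H^1(H)\cap L^2(W)}\le C\|f\|_{L^2(Q)} .
\]
We insert this triple in \eqref{dual}, once for $\alpha$ and once for $0$, and subtract. With the coefficients of $\cS_\alpha(v)$ we have $\ell_3=f$ and $|\ell_1|+|\ell_2|\le C|\vp_\alpha-\vp_0||\psi|$. Therefore \eqref{rate} implies
\[
\Big|\int_Q(r_\alpha-r_0)f\Big|\le C\ea\|f\|_{L^2(Q)}+\Big|\int_0^T\langle\alpha\dtt p_\alpha,y\rangle\Big| .
\]
Let $\tilde y$ be given by the formula for $y$ with $z$ replaced by the function $\tilde z$ of \eqref{stek}. Then $\tilde y(0)=0$. By \eqref{mult}, \eqref{b0} and \eqref{stek},
\[
\|y-\tilde y\|_{L^1(V)}+\sa\,\|\dt\tilde y\|_{L^1(H)}\le C\ea\|f\|_{L^2(Q)} .
\]
Since
\[
\int_0^T\langle\alpha\dtt p_\alpha,y\rangle=\int_0^T\langle\alpha\dtt p_\alpha,y-\tilde y\rangle-\alpha\int_0^T(\dt p_\alpha,\dt\tilde y),
\]
the uniform bound for \eqref{badj} yields \eqref{rrate}.

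\step{Proof of {\rm(ii)}}
The coefficient $c$ now contains $\mu_n$, for which we have no strong convergence. We compensate for this with a corrector. Let brackets denote the difference between the values for $(\alpha_n,v_n)$ and for $(0,v)$, and put $d_n:=[P(\vp)]e_0$. Since $e_0=p_0-r_0\in L^\infty(M)\cap H^1(H)$, we have $d_n\in H^1(H)$ and $d_n\to0$ in $L^\infty(V)$.

Because $b_2=0$, both $k_0$ and $r_0$ vanish at $T$. Hence so do $p_0$, $q_0$ and $d_n$. We may therefore apply \eqref{stab}, with the coefficients of the $n$-th state, to
\[
(p,q,r):=(p_n-p_0,\ q_n-q_0-d_n,\ r_n-r_0),\qquad\pi:=p_0 .
\]
Indeed, the first equation holds exactly by the choice of $d_n$. We have $q(T)=0$, $f_3=(1+\chi)d_n$, and
\begin{multline*}
f_2=b_1[\vp]+\Delta d_n-F''(\vp_n)d_n-[F''(\vp)]q_0-[h'(\vp)z]p_0\\
+\tau[P(\vp)]\dt e_0+[c+\tau P'(\vp)\dt\vp]e_0 .
\end{multline*}
By \eqref{s2}, the chemical potential drops out of the last term:
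\[
c+\tau P'(\vp)\dt\vp=P'(\vp)\big(\Delta\vp-F'(\vp)+(1+\chi)\sigma+\chi(1-\vp)\big)-\chi P(\vp).
\]
The convergence of $\vp_n$, $\sigma_n$ and $z_n$, combined with \eqref{mult}, thus gives $f_2\to0$ in $L^2(V^*)$.

Finally, $\alpha_n\dtt p_n\to0$ weakly star in $L^\infty(V^*)$ by Lemma \ref{L:adj}. The functions $t\mapsto\int_t^T\langle\alpha_n\dtt p_n,\dt p_0\rangle$ are therefore equicontinuous and tend to zero pointwise, hence uniformly. So the right-hand side of \eqref{stab} tends to zero.
\end{proof}

\section{Convergence of the first-order optimality conditions}\label{VI}

Put $J_\alpha:=j_\alpha-\cG$ and ${\bf d}_\alpha(v):=(-h(\vp)p,\,r)+b_3v$, where $\vp$ and $(p,q,r)$ belong to $(\alpha,v)$.

\begin{lemma}\label{L:exp}
Let $v\in\cA$, and let $v'\in\cB$ be a control whose phase field takes values in $I$. Put $(y,\psi,\zeta):=\cS_\alpha(v')-\cS_\alpha(v)$. Then
\[
\Big|J_\alpha(v')-J_\alpha(v)-\int_Q{\bf d}_\alpha(v)\cdot(v'-v)\Big|\le C_\alpha\|v'-v\|^2_{L^2(Q)} .
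\]
Under {\rm(C1)}, the left-hand side is also at most $C(\|\psi\|_\cE^2+\|v'-v\|^2_{L^2(Q)})$, with $C$ independent of $\alpha$.
\end{lemma}

\begin{proof}
By Taylor's formula,
\[
\alpha\dtt y+\ell_1=-h(\vp)(z'-z)+\varrho_P+\varrho_h,\qquad\ell_2=\varrho_F,\qquad\ell_3=u'-u-\varrho_P .
\]
The remainders satisfy
\[
|\varrho_F|+|\varrho_h|\le C|\psi|(|\psi|+|z'-z|),\qquad|\varrho_P|\le C|\psi|\big(|\psi|(1+|\cR|)+|\zeta|+|y|\big),
\]
and $\varrho_P=0$ if $P$ is constant. The initial and terminal conditions give $\int_0^T\langle\alpha\dtt p,y\rangle=\int_0^T\langle\alpha\dtt y,p\rangle$. By \eqref{dual}, the expression to be estimated equals
\[
\frac{b_1}2\|\psi\|^2_{L^2(Q)}+\frac{b_2}2\|\psi(T)\|^2+\frac{b_3}2\|v'-v\|^2_{L^2(Q)}+\int_Q\big(\varrho_hp+\varrho_Fq+\varrho_Pe\big).
\]
Both assertions now follow from H\"older's inequality, Lemma \ref{L:adj} and \eqref{lip}, since $p,e\in L^\infty(V)$ and $q,\cR\in L^\infty(H)$.
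\end{proof}

\begin{theorem}\label{T:vi}
Suppose that {\rm(A1)--(A6)} hold, together with {\rm(C1)} or {\rm(C2)}. For $\alpha\in[0,\alpha_0]$, let $v_\alpha$ solve either {\rm(CP$_\alpha$)}, in which case we put $\vartheta=0$, or {\rm(ACP$_\alpha$)}, in which case we put $\vartheta=1$.
\begin{itemize}
\item[\rm(i)] There is $\lambda_\alpha\in\partial\cG(v_\alpha)$ such that
\begin{equation}\label{vi}
\int_Q\big({\bf d}_\alpha(v_\alpha)+\lambda_\alpha+\vartheta(v_\alpha-v^*)\big)\cdot(v-v_\alpha)\ge0\qquad\text{for all }v\in\cA .
\end{equation}
\item[\rm(ii)] Assume {\rm(C1)}, or {\rm(C3)} with $b_2=0$. Every sequence $\alpha_n\searrow0$ has a subsequence along which $v_{\alpha_n}\to\bar v$ strongly and $\lambda_{\alpha_n}\to\bar\lambda\in\partial\cG(\bar v)$ weakly in $L^2(Q)^2$. Here $\bar v$ is optimal for {\rm(CP$_0$)}, and $\bar v=v^*$ if $\vartheta=1$. For every $v\in\cA$, the left-hand side of \eqref{vi} tends to $\int_Q({\bf d}_0(\bar v)+\bar\lambda)\cdot(v-\bar v)$.
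\item[\rm(iii)] If $P$ is constant, $\cZ=\{z\}$ and $\vartheta=1$, then $\|u_\alpha-u^*\|_{L^2(Q)}\le C\ea$ for $\alpha>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By Lemma \ref{L:exp}, $J_\alpha$ is differentiable along segments in $\cA$ with gradient ${\bf d}_\alpha$. Since $\cG$ is convex, $v_\alpha$ therefore minimizes $v\mapsto\int_Q({\bf d}_\alpha(v_\alpha)+\vartheta(v_\alpha-v^*))\cdot v+\cG(v)$ over $\cA$. As $\cG$ is continuous, the sum rule for subdifferentials gives \eqref{vi}.

(ii) The strong convergence comes from Theorem \ref{T:control}. The operator $\partial\cG$ is locally bounded and demiclosed, which yields $\bar\lambda$. By Theorem \ref{T:adj}, ${\bf d}_{\alpha_n}(v_{\alpha_n})\to{\bf d}_0(\bar v)$ weakly in $L^2(Q)^2$. So \eqref{vi} pairs a weakly convergent sequence with a strongly convergent one.

(iii) The gradient of $j_\alpha-j_0$ with respect to $u$ is $r_\alpha-r_0$. By the mean value theorem and \eqref{rrate}, the right-hand side of \eqref{adapt} is at most $C\ea\|u_\alpha-u^*\|_{L^2(Q)}$.
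\end{proof}

\section{Resonance and sharpness of the results}\label{SHARP}

We first show that a nonzero terminal cost makes $p_\alpha$ oscillate almost everywhere. In particular, the convergence of $p_n$ in Theorem \ref{T:adj}(i) is in general not strong. In this section, function spaces are complexified where necessary.

\begin{lemma}\label{L:osc}
Let $P\equiv P_0$, and let $v\in\cB$ be a fixed control with $k_0(T)=b_2(\vp_0(T)-\hO)\ne0$. Then there is $\kappa>0$ such that the functions $o_\alpha(t):=\exp(i\kappa(T-t)/\sa)$ have the following property. Every sequence $\alpha\searrow0$ has a subsequence along which $p_\alpha o_\alpha$ converges weakly in $L^2(V)$ to a function $\hat p$ with $\hat p\neq0$ a.e. in $Q$.
\end{lemma}

\begin{proof}
Condition (C1) holds for $\cA=\{v\}$, so Lemma \ref{L:adj} and Theorem \ref{T:adj}(i) apply. Choose an eigenvalue $\lambda$ of $-\Delta$ whose eigenprojection $\Pi$ satisfies $\Pi k_0(T)\ne0$, and put $\kappa^2:=\lambda+P_0+1/\tau$. The first adjoint equation reads
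\begin{equation}\label{osc}
\alpha\dtt p_\alpha+\kappa^2p_\alpha-(\Delta+\lambda)p_\alpha=G_\alpha:=k_\alpha/\tau+P_0r_\alpha .
\end{equation}
Pass to a subsequence along which $p_\alpha o_\alpha$ has a weak limit $\hat p$. Since $k_\alpha$ and $r_\alpha$ converge strongly in $L^2(Q)$, the Riemann--Lebesgue lemma shows that $k_\alpha o_\alpha$ and $r_\alpha o_\alpha$ tend weakly to zero. Hence $q_\alpha o_\alpha\to-\hat p/\tau$ weakly. For $\phi\in C_c^\infty(0,T)$ we have $\alpha(\phi o_\alpha)''=-\kappa^2\phi o_\alpha+O(\sa)$. Testing \eqref{osc} by $\phi o_\alpha$, we obtain $(\Delta+\lambda)\hat p=0$, that is, $\hat p=\Pi\hat p$.

Now define
\[
a_\alpha:=o_\alpha\,\Pi\Big(p_\alpha-\kappa^{-2}G_\alpha-i\frac{\sa}\kappa\dt p_\alpha\Big).
\]
By \eqref{osc}, $a_\alpha'=-\kappa^{-2}o_\alpha\Pi\dt G_\alpha$. Thus $a_\alpha$ is bounded in $H^1(0,T;\Pi H)$, and $\Pi H$ has finite dimension. So a further subsequence converges, weakly in this space and uniformly, to some $a$. We have $a(T)=-\Pi k_0(T)/(\tau\kappa^2)\ne0$. The identity
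\[
-i\frac{\sa}\kappa\,o_\alpha\dt p_\alpha=o_\alpha p_\alpha-i\frac{\sa}\kappa\,\dt(o_\alpha p_\alpha)
\]
shows that $a=2\hat p$.

Next, express $\dt G_\alpha$ through the second and third equations of \eqref{adj}, and use $\Pi\Delta=-\lambda\Pi$. The weak limits found above give $a'=-\kappa^{-2}\Pi(b\,\hat p)$, where
\[
b:=\frac1\tau\Big(\chi P_0+h'(\vp_0)z-\frac{\lambda+F''(\vp_0)}\tau\Big)+P_0\Big(\frac\chi\tau-P_0\Big)\in L^\infty(Q).
\]
Hence $\|a'\|\le C\|a\|$, and $a(t)\ne0$ for all $t$. A nonzero eigenfunction is real analytic in the connected set $\Omega$, so it vanishes only on a null set.
\end{proof}

\begin{theorem}\label{T:gap}
Suppose that {\rm(A1)--(A6)} hold, that $P$ is constant and $\cG$ does not depend on $z$, and that $\cZ=\{z:\underline z\le z\le\overline z\}$ with $\underline z,\overline z\in L^\infty(Q)$. Assume that {\rm(CP$_0$)} has an optimal control $v^*=(z^*,u^*)$, with phase field $\vp^*$, such that $b_2(\vp^*(T)-\hO)\ne0$ and the set $\{\underline z<z^*<\overline z,\ h(\vp^*)>0\}$ has positive measure. Then
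\[
\limsup_{\alpha\searrow0}\ \min_\cA j_\alpha<\min_\cA j_0 .
\]
\end{theorem}

\begin{proof}
Take a sequence $\alpha\searrow0$ that realizes the upper limit, and apply Lemma \ref{L:osc} to $v^*$. Let $\vp_\alpha$ and $p_\alpha$ belong to $(\alpha,v^*)$. Let $\ea\to0$ be formed with the modulus of the single function $z^*$. There are $s_0>0$ and a set $Q'\subset Q$ of positive measure on which $h(\vp^*)>0$ and $\underline z+s_0\le z^*\le\overline z-s_0$. Put
\[
\xi_\alpha:={\bf1}_{Q'}\,{\rm Re}\big(o_\alpha\overline{\hat p}/|\hat p|\big).
\]
Then $v_{\alpha,s}:=(z^*+s\xi_\alpha,u^*)\in\cA$ for $0<s\le s_0$. Moreover,
\[
\int_Qz^*\xi_\alpha\to0,\qquad\int_Qh(\vp_\alpha)p_\alpha\xi_\alpha\to c_0:=\int_{Q'}h(\vp^*)|\hat p|>0 .
\]
We apply Lemma \ref{L:rel} to $v_{\alpha,s}$ and to $v^*$. In both cases we take for $\tilde z$ the average of $z^*$ from \eqref{stek}, so that $\eta\le C(s+\ea)$. For small $s$ and $\alpha$, the phase field of $v_{\alpha,s}$ thus takes values in $I$ and differs from $\vp_\alpha$ by at most $C(s+\ea)$ in $\cE$. Lemma \ref{L:exp}, used with the control set $\{v^*\}$, gives
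\[
j_\alpha(v_{\alpha,s})\le j_\alpha(v^*)+s\int_Q\big(b_3z^*-h(\vp_\alpha)p_\alpha\big)\xi_\alpha+C(s+\ea)^2 .
\]
The right-hand side tends to $j_0(v^*)-c_0s+Cs^2$, which is less than $j_0(v^*)$ for small $s$.
\end{proof}

\begin{remark}
The hypotheses are met in a natural eradication problem. Take $F=F_{\log}$, $P\equiv P_0>0$, $h>0$ on $(-1,1)$, $\hO\equiv-1$, $b_2>0$, $\cG=0$ and $\cZ=\{0\le z\le1\}$. Then $k_0(T)>0$ by separation. Integrating the first adjoint equation over $\Omega$ gives $\int_\Omega p_0(T)>0$, so $p_0>0$ on a subset of $Q$ of positive measure. By \eqref{vi} for $\alpha=0$,
\[
z^*=\min\{1,\max\{0,h(\vp^*)p_0/b_3\}\}.
\]
The bound for $p_0$ in $L^\infty(Q)$ does not depend on $b_3$. Hence Theorem \ref{T:gap} applies for all large $b_3$.
\end{remark}

The remaining examples are spatially homogeneous. Let the initial data be constants, and let $h\equiv1$, $R=1$, $\cU=\{0\}$, $b_1=0$, $b_2=1$ and $\cG=0$. Fix $K_1$ and $I$ for the final time $1$; they do not depend on $\mu^0$. Choose a constant $\hO\le\min I-1$, and choose $\mu^0$ so large that $\mu^0\ge1+\|\mu_0\|_{L^\infty(Q_1)}$ for all controls in $\cB$.

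\begin{proposition}\label{P:ex}
For these data and all sufficiently small $T\in(0,1]$, the following holds.
\begin{itemize}
\item[\rm(i)] If $\cZ=\{0\}$, then both $\alpha^{-1/2}\|\vp_\alpha(T)-\vp_0(T)\|$ and $\alpha^{-1/2}|\min j_\alpha-\min j_0|$ have a positive upper limit as $\alpha\searrow0$.
\item[\rm(ii)] If $P$ is constant and $0<\gamma<1$, there is a set $\cZ$ with $\omega(\delta)=O(\delta^\gamma)$ such that $\liminf_{\alpha\searrow0}\alpha^{-\gamma/2}\sup_\cA\|\vp_\alpha(T)-\vp_0(T)\|>0$.
\item[\rm(iii)] If $P'(\vp^0)\ne0$, there is a constant dose $z\in[0,1]$ for which $p_\alpha$ does not converge to $p_0$ weakly in $L^2(Q)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $z=z(t)$ be Lipschitz continuous with $|z|\le1$, extended by $z(T)$ to $[T,1]$. Assume that $P$ or $z$ is constant. We apply Lemma \ref{L:rel} on $[0,1]$ with $\tilde z=z$ and keep the notation of its proof. In the cases below $\rho\to0$, and all $O$-terms are uniform in $T\le1$. By uniqueness, the states are the solutions of the corresponding ordinary differential equations, so they do not depend on $x$. Hence $\psi,f,g=O(\eta)$.

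Put $\kappa(t):=(P(\vp_0(t))+1/\tau)^{1/2}$ and $\Theta(t):=\int_t^T\kappa$. We have $\psi+N=\tau\kappa^2\psi+O(\alpha)$: the error vanishes for constant $P$, and it is $O(\eta^2)=O(\alpha)$ for constant $z$. Also $\mu_0'=-z'/\kappa^2+O(1)$ by \eqref{m}. For $a:=\tau\psi-\kappa^{-2}(1*f)$, equations \eqref{e1} and \eqref{e2} become
\[
a'=y+O(\eta),\qquad\alpha y'=-\kappa^2a+\alpha z'/\kappa^2+O(\alpha).
\]
So $Z:=\kappa a+i\sa\,y$ satisfies
\[
Z'=-i\kappa Z/\sa+i\sa\,z'/\kappa^2+O(\eta),\qquad Z(0)=i\sa\,y(0).
\]
Integrating and taking real parts, we obtain
\begin{equation}\label{formula}
\tau\kappa(T)\psi(T)=\sa\,y(0)\sin\frac{\Theta(0)}{\sa}+\sa\int_0^T\frac{z'(t)}{\kappa(t)^2}\sin\frac{\Theta(t)}{\sa}\,dt+O(T\eta).
\end{equation}
Here $1\le y(0)\le C$. Moreover, $j_\alpha-j_0=|\Omega|\,\psi(T)\big(\frac12(\vp_\alpha(T)+\vp_0(T))-\hO\big)$, and the last factor is at least $1$. For constant $z$ we have $\eta=\sa$. So for small $T$ there is $c_0>0$, independent of $z$ and of small $\alpha$, such that
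\begin{equation}\label{sign}
\sin(\Theta(0)/\sa)=\pm1\quad\Longrightarrow\quad\pm\psi(T)\ge c_0\sa\ \text{ and }\ \pm(j_\alpha-j_0)\ge c_0\sa .
\end{equation}
This proves (i).

For (ii), $\kappa$ is constant. Let $\cZ$ be the closed convex hull of the functions
\[
z_\alpha(t):=\alpha^{\gamma/2}\cos\big(\kappa(T-t)/\sa\big),\qquad0<\alpha\le1 .
\]
Since $\alpha^{\gamma/2}\min\{1,\delta/\sa\}\le\delta^\gamma$, we have $\omega(\delta)=O(\delta^\gamma)$. For $z=z_\alpha$ we have $\eta\le C(\sa+T\alpha^{\gamma/2})$, and \eqref{formula} gives
\[
\tau\kappa\psi(T)=\alpha^{\gamma/2}\Big(\frac T{2\kappa}+O(T^2)\Big)+O(\sa).
\]
The bracket is bounded below by a positive constant if $T$ is small.

For (iii), let $\cZ$ consist of the constants $s\in[0,1]$, so that (C3) holds. Write $\Theta_s$ for the value of $\Theta(0)$ with $z\equiv s$; it depends continuously on $s$. By \eqref{s1} and \eqref{key}, $\tau\kappa^2\vp_0'=D-s$, where $D(0)$ does not depend on $s$. This equation also shows that $\vp_0''$ is bounded. Taylor's formula yields
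\[
\Theta_1-\Theta_0=-\frac{P'(\vp^0)}{4\tau\kappa(0)^3}\,T^2+O(T^3),
\]
which is nonzero for small $T$. Fix such a $T$. As $s$ runs through $[0,1]$, the function $\sin(\Theta_s/\sa)$ alternates between $1$ and $-1$ at least $c_1\alpha^{-1/2}$ times, for some $c_1>0$ and all small $\alpha$. By \eqref{sign}, the total variation of $\Phi_\alpha(s):=(j_\alpha-j_0)(s,0)$ is therefore bounded away from zero.

On the other hand, $\Phi_\alpha'(s)=-\int_Q(p_\alpha-p_0)$ by Lemma \ref{L:exp}, and this is uniformly bounded by Lemma \ref{L:adj}. If $p_\alpha\to p_0$ weakly for every $s$, dominated convergence would give $\int_0^1|\Phi_\alpha'|\to0$. This contradiction proves (iii).
\end{proof}

\end{document}
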